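# TRANSPORT-FREE INFERENCE ON VECTOR BUNDLES: THE EXACT STATISTICAL VALUE OF PARALLEL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A vector field on a curved space can be smoothed in two ways. One compares neighbouring vectors by *parallel transport*. The other writes each vector in $N$ ordinary channels, as a global frame or an ambient embedding does, and penalizes differences channel by channel. We determine how much risk the second approach has to give up. For every connection on an oriented rank-two bundle over any weighted graph, and so on every oriented surface mesh, there is one encoding whose risk is at most $9/8$ times that of the Bayes-optimal transport smoother. The same encoding serves all linear observation schemes, noise levels and targets. The constant $9/8$ is sharp, already for tangent vectors on the sphere. In arbitrary rank $r$ the factor is at most $4/3$. We also find the exact number of channels needed for a bounded loss. With $r+2$ channels the factor depends on $r$ alone, whatever the curvature, topology, dimension or size of the graph. With $r+1$ channels it is unbounded, for every $r$. The upper bounds are non-asymptotic and assume nothing about the connection.

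## 1 INTRODUCTION

Anonymous (2026) asks when parallel transport lowers statistical risk. That paper compares a transported local average with the average formed under a given reference rule, and shows that either can win. It also shows that the bias depends on which reference is used. This leaves the main comparison open, since beating one reference says little about the others. We ask how much transport gains over the *best* reference.

The references we study encode each fibre into a common space $\mathbb R^N$ by a map $A_i$ attached to the location $i$. Global frames, ambient projection and patched atlases all have this form. Once the maps are chosen, the estimator needs only scalar edge weights and never transports a vector. The connection is used once, to design the maps.

**Motivation.** Gauge-equivariant networks and vector diffusion attach a transport matrix to every edge (de Haan et al., 2021; Singer & Wu, 2012). Projected kernels and flat bundle networks attach a map to every vertex (Hutchinson et al., 2021; Bamberger et al., 2025). One would expect the second design to fall further behind as holonomy grows stronger or more irregular. We show that for first-order smoothing a well-chosen reference stays within a constant factor, provided it has two spare channels.

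**Contributions.** **(1) The exact value of transport.** On line bundles and oriented plane bundles the best reference loses a factor of at most $9/8$ in risk, and no smaller constant is valid. In general it loses at most $4/3$ (Thms. 1–2, Cor. 1). **(2) Two extra channels suffice.** Every rank-$r$ connection has a reference of width $r+2$ whose loss is bounded in terms of $r$ (Thm. 3). **(3) One does not.** Over a surface, a topological obstruction to width $N$ forces a loss of order at least $\log(1/h)$ at mesh size $h$ (Thm. 4, Cor. 2).

**Organization.** Section 2 defines the comparison. Sections 3 and 4 state the results with their key formulas, and Section 5 discusses earlier work. Complete proofs are in Appendices A–D.

## 2 SETUP AND THE PRICE OF A REFERENCE

**Geometry.** Take a graph on $n$ vertices with edge weights $w_{ij}>0$, such as a mesh or a neighbourhood graph. Vertex $i$ carries an $r$-dimensional Euclidean fibre $\mathcal E_i$. Each edge carries an isometry $P_{i\leftarrow j}=P_{j\leftarrow i}^{-1}:\mathcal E_j\to\mathcal E_i$. A field is an element $V$ of $\Gamma=\bigoplus_i\mathcal E_i$, and its transport energy is
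$$L(V)=\sum_{ij}w_{ij}\|V_i-P_{i\leftarrow j}V_j\|^2 .$$
Here $\sum_{ij}$ counts each edge once, while $\sum_{(i,j)}$ will count both orientations. We identify quadratic forms with self-adjoint operators.

A *plane bundle* has $r=2$, oriented fibres and orientation-preserving transports. Equivalently, it is a complex line bundle. We assume $L\succ0$. Parallel fields, if present, span a subbundle on which a parallel frame reproduces transport exactly, and that subbundle can be split off.

**References.** A *reference of width $N$* is a family of linear maps $A_i:\mathcal E_i\to\mathbb R^N$. It is *isometric* if $A_i^*A_i=I$ for all $i$. It identifies fibres through $\tau_{i\leftarrow j}=A_i^*A_j$. A *reference penalty* is a form
$$Q(V)=\sum_{ij}c_{ij}\|A_iV_i-A_jV_j\|^2+\sum_i\langle V_i,W_iV_i\rangle,\qquad c_{ij}\ge0,\quad W_i\succeq0. \tag{1}$$
This is a scalar Laplacian on the same graph, applied to each channel, plus an optional pointwise ridge. A global frame has $N=r$. Ambient projection on a surface in $\mathbb R^3$ has $N=3$.

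**Risk.** We observe $y=HV+\xi$, where $\xi\sim N(0,I)$ and $H$ is any linear map. This covers missing values, partly observed vectors, spatial averages and, after whitening, any nondegenerate Gaussian noise. Put $J=H^*H$ and
$$\hat V_Q=\arg\min_V\{\|y-HV\|^2+Q(V)\}=(Q+J)^{-1}H^*y .$$
Under the prior $V\sim N(0,L^{-1})$ the error has covariance
$$C_Q=(Q+J)^{-1}(J+QL^{-1}Q)(Q+J)^{-1}.$$
The transport smoother $\hat V_L$ is the posterior mean, so no estimator improves on $C_L=(L+J)^{-1}$.

The comparison can also be read without a prior. For any linear estimator of a target $\langle u,V\rangle$, the Bayes risk equals the largest mean squared error over $\{L(V)\le1\}$. So $\langle u,C_Qu\rangle$ is a worst-case risk over that smoothness class, and $\langle u,C_Lu\rangle$ is the minimax linear risk. Changing the radius of the class rescales $L$ and $Q$ together.

**Definition 1.** The *price* of a penalty is
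$$p(Q)=\sup_{H,\,u\ne0}\frac{\langle u,C_Qu\rangle}{\langle u,C_Lu\rangle},$$
over all $H$ with $Q+J\succ0$. Let $p_N$ be the infimum of $p(Q)$ over reference penalties of width $N$, and let $p_\infty=\inf_Np_N$.

A bound on $p(Q)$ controls pointwise risk, total risk and every other quadratic loss. The following form of the Kantorovich inequality (cf. Cleveland, 1971) makes the price a geometric quantity.

**Lemma 1** (Price and distortion). *Let $\gamma\in[1,\infty]$ be the condition number of $L^{-1/2}QL^{-1/2}$. Then $p(Q)\ge(1+\gamma)^2/(4\gamma)$, with equality if $L\preceq Q\preceq\gamma L$. The lower bound also holds for the ratio of total risks, $\sup_H\operatorname{tr}C_Q/\operatorname{tr}C_L$.*

## 3 TRANSPORT GAINS AT MOST A FACTOR 9/8

For an isometric reference, write $\delta_{i\leftarrow j}=\tau_{i\leftarrow j}-P_{i\leftarrow j}$. This is the single-path error studied by Anonymous (2026). Using its square as the ridge gives the reference penalty
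$$Q_A(V)=\frac32\sum_{ij}w_{ij}\Big(\|A_iV_i-A_jV_j\|^2+\|\delta_{j\leftarrow i}V_i\|^2+\|\delta_{i\leftarrow j}V_j\|^2\Big). \tag{2}$$

**Theorem 1** (Universal references). *Let the graph, weights and connection be arbitrary.*

*(i) If $r=1$ or the bundle is a plane bundle, there are an isometric reference and weights $c_{ij}\ge w_{ij}$ such that*
$$L(V)\le\sum_{ij}c_{ij}\|A_iV_i-A_jV_j\|^2\le2L(V)\qquad\text{for every field }V. \tag{3}$$

*(ii) In any rank, there is an isometric reference with $L\preceq Q_A\preceq3L$.*

*In both cases the width is at most $nr$.*

**The construction.** Suppose first that we care about a single random field, with covariance $R\succ0$. Define the identification by the Sylvester equation
$$R_{ii}\,\tau_{i\leftarrow j}+\tau_{i\leftarrow j}\,R_{jj}=2R_{ij}. \tag{4}$$
The solution always factors as $A_i^*A_j$ with $A$ isometric. In case (i), give each edge the smallest weight for which its reference term dominates its transport term. The expected reference term is then *exactly* twice the expected transport term. A fixed-point argument finds one $R$ whose reference works for all fields at once.

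**Theorem 2** (Sharpness). *Take the cycle on $n\ge3$ vertices with unit weights and holonomy $-I$, in any rank. If a reference penalty of any width, isometric or not, satisfies $L\preceq Q\preceq\gamma L$, then*
$$\gamma\ge\frac{2}{1+\pi^2/(4n)} .$$

This example occurs in $TS^2$ with the Levi-Civita connection: take a regular geodesic $n$-gon of area $\pi$ on the unit sphere. Combining both theorems with Lemma 1 gives our first main result.

**Corollary 1** (The value of transport). *The supremum of $p_\infty$ over all graphs and connections is exactly $9/8$ for line bundles and for plane bundles. In every rank it lies between $9/8$ and $4/3$.*

**Logarithmic width is enough to approach these constants.** A Gaussian map to dimension $O(\epsilon^{-2}(r+\log n))$ preserves norms up to $1\pm\epsilon$ on all the subspaces $\operatorname{ran}A_i+\operatorname{ran}A_j$, with positive probability. This is the subspace form of the lemma of Johnson & Lindenstrauss (1984). Composing with it gives a nearly isometric reference with price at most $9/8+O(\epsilon)$ in case (i) and $4/3+O(\epsilon)$ in case (ii).

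**Scalar methods carry over.** Both parts of Theorem 1 imply $\sum_{ij}w_{ij}\|A_iV_i-A_jV_j\|^2\le2L(V)$. Encoding therefore at most doubles the smoothness budget on the original weighted graph. Decoding by $A_i^*$ never increases the error.

**The round sphere.** On the smooth sphere of curvature $\kappa$, the ambient energy of a tangent field is $L(V)+\kappa\|V\|^2$, and the lowest eigenvalue of $L$ is $\kappa$. So ambient coordinates satisfy the continuum form of (3) at every curvature. This is consistent with the larger error ratios in Anonymous (2026), which concern a fixed averaging window and one radially parallel field.

## 4 HOW MANY CHANNELS ARE NEEDED? TOPOLOGY AND THE THRESHOLD $r+2$

A continuous embedding of a rank-$r$ bundle in a trivial bundle can require a width that grows with the dimension of the base. A bounded price requires much less.

**Theorem 3** (Two extra channels). *For each $r$ there is a constant $C_r$ such that every rank-$r$ connection on every weighted graph has an isometric reference of width $r+2$ with*
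$$\sum_{(i,j)}w_{ij}\|(A_i-A_jP_{j\leftarrow i})V_i\|^2\le C_r\,L(V)\qquad\text{for every field }V. \tag{5}$$
*Consequently $L\preceq Q_A\preceq3(1+C_r)L$, and $p_{r+2}\le3(1+C_r)$.*

Inequality (5) is a Hardy inequality. The reference may disagree badly with transport, but only at places and in directions where every field of low energy is small. Different directions in one fibre can feel very different amounts of holonomy, and this is the main difficulty. The proof builds a matrix-valued length scale $\rho_i$, minimizes the energy of $A_i\rho_i$, and controls the directions in order of decreasing length.

With fewer channels, topology has a statistical cost. Let $\mathcal E$ be a smooth rank-$r$ bundle with a metric connection over a closed Riemannian surface $\mathcal M$. Its *$h$-mesh* has a maximal $h$-separated set as vertices. Vertices within distance $4h$ are joined, with unit weights and geodesic transport.

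**Theorem 4** (Cost of an obstruction). *Let $N\ge r$, and suppose there is no continuous, fibrewise linear and injective map $\mathcal E\to\mathbb R^N$. There is $c>0$ such that, for all small $h$, every reference penalty of width $N$ on the $h$-mesh with $L\preceq Q\preceq\gamma L$ has*
$$\gamma\ge c\log(1/h).$$

For $TS^2$ and $N=2$ this makes Proposition 1 of Anonymous (2026) quantitative. The price of a global frame diverges under refinement, however its singularities are placed and however the edges are reweighted.

**Corollary 2** (Exact threshold). *For every $r\ge1$, the price $p_N$ is bounded over all rank-$r$ connections if and only if $N\ge r+2$. Within the class of plane bundles the threshold is $N=4$.*

Table 1: Worst-case price over all graphs and connections.

| Width | Bundles | Price | Source |
|---|---|---|---|
| $N\le r+1$, including global frames | any rank | $\infty$ | Thm. 4, Cor. 2 |
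| $N=r+2$ | any rank | bounded in terms of $r$ | Thm. 3 |
| unrestricted | any rank | between $9/8$ and $4/3$ | Cor. 1 |
| unrestricted | line and plane bundles | **exactly $9/8$** | Cor. 1 |

## 5 RELATED WORK

**Bundle-valued statistics.** The closest work is Anonymous (2026), which poses the question and gives an exact risk identity for a given reference and a local mean. We optimize over references and estimate the whole field. Das & Snášel (2026) prove concentration and minimax bounds for transported means. Their lower bounds apply within the class of transport-based estimators and exclude extrinsic ones.

**Embeddings and synchronization.** Narasimhan & Ramanan (1961) realize any connection by projection from a trivial bundle. Their width grows with the base dimension, and they do not compare ambient energy with covariant energy. Bandeira et al. (2013) round the lowest eigenvectors of $L$ to a frame of width $r$, with a Cheeger-type loss. The number $r+2$ also appears in McRae & Boumal (2024), as a width at which noiseless synchronization has no spurious local minima. Those results concern the energy of the frame itself, whereas (3) and (5) hold for every field under every connection. Sparsifiers of magnetic Laplacians (Fanuel & Bardenet, 2022) do give two-sided bounds, but keep a transport on each remaining edge.

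**Borrowed tools.** Lemma 2 below is the standard equilibrium argument of Gale (1955) and Hartman & Stampacchia (1966). Equation (4) has the form of the symmetric logarithmic derivative (Helstrom, 1967). Comparing a minimizer with an averaged projection comes from Hardt & Lin (1987) and Hardt et al. (1988), and the integration over levels follows Maz'ya (2011). The stability inequality for harmonic maps into spheres (Schoen & Uhlenbeck, 1984) is a scalar precursor of (5). Our length scale plays a role like that of the landscape function of Filoche & Mayboroda (2012).

## 6 CONCLUSION

Against the best reference, transport improves first-order smoothing on an oriented surface by a factor of at most $9/8$. Curvature alone cannot make its advantage large. An unbounded advantage is possible exactly when the reference has fewer than two spare channels.

The results have limits. They do not cover higher-order penalties, and the lower bounds use observation schemes chosen after the reference. We do not compute $C_r$, and the reference in Theorem 3 solves a nonconvex problem. Beyond line and plane bundles, the exact constant in $[9/8,4/3]$ remains open.

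## REFERENCES

Anonymous. Transport-aware inference on vector bundles: When is parallel transport statistically beneficial? Submitted to ICLR 2027, 2026.

H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 81:89–96, 1981.

J. Bamberger, F. Barbero, X. Dong, and M. Bronstein. Bundle neural networks for message diffusion on graphs. In *ICLR*, 2025.

A. S. Bandeira, A. Singer, and D. A. Spielman. A Cheeger inequality for the graph connection Laplacian. *SIAM J. Matrix Anal. Appl.*, 34, 2013.

W. S. Cleveland. Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series. *Ann. Math. Statist.*, 42, 1971.

S. Das and V. Snášel. Sharp concentration bounds for bundle-valued statistics on manifolds. arXiv:2607.10592, 2026.

P. de Haan, M. Weiler, T. Cohen, and M. Welling. Gauge equivariant mesh CNNs. In *ICLR*, 2021.

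M. Fanuel and R. Bardenet. Sparsification of the regularized magnetic Laplacian with multi-type spanning forests. arXiv:2208.14797, 2022.

M. Filoche and S. Mayboroda. Universal mechanism for Anderson and weak localization. *PNAS*, 109, 2012.

D. Gale. The law of supply and demand. *Math. Scand.*, 3, 1955.

R. Hardt and F.-H. Lin. Mappings minimizing the $L^p$ norm of the gradient. *Comm. Pure Appl. Math.*, 40, 1987.

R. Hardt, D. Kinderlehrer, and F.-H. Lin. Stable defects of minimizers of constrained variational principles. *Ann. Inst. H. Poincaré C*, 5, 1988.

P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Math.*, 115, 1966.

C. W. Helstrom. Minimum mean-squared error of estimates in quantum statistics. *Phys. Lett. A*, 25, 1967.

M. Hutchinson, A. Terenin, V. Borovitskiy, S. Takao, Y. W. Teh, and M. Deisenroth. Vector-valued Gaussian processes on Riemannian manifolds via gauge independent projected kernels. In *NeurIPS*, 2021.

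W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26, 1984.

V. Maz'ya. *Sobolev Spaces*. Springer, 2nd edition, 2011.

A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.*, 34, 2024.

M. S. Narasimhan and S. Ramanan. Existence of universal connections. *Amer. J. Math.*, 83, 1961.

R. Schoen and K. Uhlenbeck. Regularity of minimizing harmonic maps into the sphere. *Invent. Math.*, 78, 1984.

A. Singer and H.-T. Wu. Vector diffusion maps and the connection Laplacian. *Comm. Pure Appl. Math.*, 65, 2012.

# APPENDIX

## A CONVENTIONS AND TWO TOOLS

For a linear map $Y$, $\|Y\|$ is the Hilbert–Schmidt norm and $|Y|=(Y^*Y)^{1/2}$. For self-adjoint operators, $\langle M,R\rangle=\operatorname{tr}MR$.

**When working on one edge $ij$, we identify its two fibres by transport.** Thus $V_i-V_j$ means $V_i-P_{i\leftarrow j}V_j$, and $A_i-A_j$ means $A_i-A_jP_{j\leftarrow i}$. Endomorphisms are treated in the same way.

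We use the inequality of Araki & Yamagami (1981), valid for any two linear maps between the same Euclidean spaces:
$$\big\||Y|-|Y'|\big\|\le\sqrt2\,\|Y-Y'\|. \tag{AY}$$

**Lemma 2** (From one covariance to all fields). *Let $\Phi$ map positive definite operators on a finite-dimensional real or complex space continuously to positive semidefinite ones. Suppose $\langle\Phi(R),R\rangle=\gamma\langle L,R\rangle$ for all $R\succ0$. Then for each $\epsilon>0$ some $R\succ0$ satisfies $\Phi(R)\preceq\gamma L+\epsilon I$.*

*Proof.* Put $M(R)=\Phi(R)-\gamma L$. For $t>0$ let $\mathcal C=\{tI+Z:Z\succeq0,\ \operatorname{tr}Z=1\}$, a compact convex set. By Brouwer's theorem, $R\mapsto\operatorname{proj}_{\mathcal C}(R+M(R))$ has a fixed point $R\in\mathcal C$. At that point, $\langle M(R),R'\rangle\le\langle M(R),R\rangle=0$ for all $R'\in\mathcal C$. Taking $R'=tI+VV^*$ with $\|V\|=1$ gives
$$\langle V,M(R)V\rangle\le-t\operatorname{tr}M(R)\le t\gamma\operatorname{tr}L .$$
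Choose $t$ small. □

## B PROOFS FOR SECTIONS 2 AND 3

### B.1 Proof of Lemma 1

Choose coordinates in which $L=I$.

*Upper bound.* If $I\preceq Q\preceq\gamma I$, then $Q^2\preceq(1+\gamma)Q-\gamma I$. Hence $J+Q^2\preceq(1+\gamma)(Q+J)-\gamma(I+J)$. With $T=C_L^{-1/2}(Q+J)^{-1}C_L^{-1/2}$ we obtain
$$C_L^{-1/2}C_QC_L^{-1/2}\preceq(1+\gamma)T-\gamma T^2\preceq\frac{(1+\gamma)^2}{4\gamma}I .$$

*Lower bound.* If $Q$ is singular, take $J=tI$ and let $t\to0$. Then $C_Q$ is unbounded while $C_L\preceq I$.

Otherwise fix a unit vector $z$, take $J=t(I-zz^*)$ and let $t\to\infty$. Then $B:=(Q+J)^{-1}\to zz^*/Q(z)$ and $BJB=B-BQB\to0$. Therefore
$$C_Q\to\frac{\|Qz\|^2}{Q(z)^2}\,zz^*,\qquad C_L\to zz^*.$$
The limits are proportional, so the same factor applies to total risk. Let $a\le b$ be the extreme eigenvalues of $Q$. Give $z$ squared coordinates $b/(a+b)$ and $a/(a+b)$ along the corresponding eigenvectors. The factor is then $(a+b)^2/(4ab)$. □

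### B.2 Proof of Theorem 1

We work over $\mathbb R$, or over $\mathbb C$ for plane bundles in part (i). Given $R\succ0$, put $S_i=R_{ii}$ and
$$\tau_{i\leftarrow j}=2\int_0^\infty e^{-tS_i}R_{ij}e^{-tS_j}\,dt .$$
This solves (4) and is continuous in $R$. The block matrix $(\tau_{i\leftarrow j})$ is an integral of positive semidefinite matrices, and its diagonal blocks equal $I$. So $\tau_{i\leftarrow j}=A_i^*A_j$ for an isometric reference of real width $nr$. The penalties below depend on $A$ only through $\tau$.

Fix an edge and write $K=\tau_{i\leftarrow j}$. Let $V$ be a centred random field with covariance $R$. Substituting $2R_{ij}=S_iK+KS_j$ gives
$$\mathbb E\|V_i-V_j\|^2=\operatorname{Re}\operatorname{tr}\big[(S_i+S_j)(I-K)\big], \tag{6}$$
$$\mathbb E\|A_iV_i-A_jV_j\|^2=\operatorname{tr}\big[S_i(I-KK^*)\big]+\operatorname{tr}\big[S_j(I-K^*K)\big]. \tag{7}$$

*Part (i).* Here $K=2R_{ij}/(S_i+S_j)$ is a scalar, and $|K|<1$ because $R\succ0$. Set $c_{ij}=w_{ij}\omega$, where
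$$\omega=\frac{2(1-\operatorname{Re}K)}{1-|K|^2}=1+\frac{|1-K|^2}{1-|K|^2}\ge1.$$
The form $\omega\|A_iv-A_ju\|^2-|v-u|^2$ has matrix
$$\begin{pmatrix}\omega-1&1-\omega K\\1-\omega\bar K&\omega-1\end{pmatrix}. \tag{8}$$
Its diagonal is nonnegative, and its determinant is $\omega^2(1-|K|^2)-2\omega(1-\operatorname{Re}K)=0$. So it is positive semidefinite.

Let $\Phi(R)(V)=\sum_{ij}c_{ij}\|A_iV_i-A_jV_j\|^2$. We have shown $\Phi(R)\succeq L$. By (6) and (7), $\langle\Phi(R),R\rangle=2\langle L,R\rangle$. Lemma 2 then gives, for each $\epsilon>0$, a reference and weights with $L\preceq\Phi\preceq2L+\epsilon I$.

By (8), each $c_{ij}-w_{ij}$ is at most a diagonal entry of $\Phi-L\preceq L+\epsilon I$. The weights therefore stay bounded as $\epsilon\to0$. The references lie in a compact set, and a subsequential limit satisfies (3).

*Part (ii).* We first show that $Q_A\succeq L$ for *every* isometric $A$. On an edge, $\delta_{i\leftarrow j}=K-I$ and $\delta_{j\leftarrow i}=K^*-I$, where $K=A_i^*A_j$. With $z=A_iv-A_ju$,
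$$v-u=A_i^*z+(K-I)u=A_j^*z-(K^*-I)v.$$
Hence $2\|v-u\|\le2\|z\|+\|(K-I)u\|+\|(K^*-I)v\|$. By Cauchy–Schwarz,
$$4\|v-u\|^2\le6\big(\|z\|^2+\|(K-I)u\|^2+\|(K^*-I)v\|^2\big),$$
which is the claim.

Now let $A$ be the reference built from $R$. The two ridge terms of an edge have expectations $\operatorname{tr}[S_i(I-K)(I-K^*)]$ and $\operatorname{tr}[S_j(I-K^*)(I-K)]$. Adding them to (7) gives $\operatorname{tr}[(S_i+S_j)(2I-K-K^*)]$, which is twice (6). So $\langle Q_A,R\rangle=3\langle L,R\rangle$. Lemma 2 and compactness finish the proof. □

### B.3 Proof of Theorem 2

Unroll the cycle. Fields become sequences with $V_{j+n}=-V_j$, all transports become $I$, and $A_{j+n}=-A_j$. Sums run over one period.

Fix a unit vector $v$. Put $a_j=A_jv$, $c_j=c_{j,j+1}$ and $b_j=c_j\langle a_j,a_{j+1}\rangle$. For a real antiperiodic sequence $f$, expanding (1) gives
$$Q(fv)=\sum_jb_j(f_j-f_{j+1})^2+\sum_jq_jf_j^2,\qquad q:=\sum_jq_j\ge\sum_jc_j\|a_j-a_{j+1}\|^2,$$
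with real $q_j$ independent of $f$.

Take $f=\pm1$ with a single sign change per period, at edge $j$. Then $Q\succeq L$ gives $b_j\ge1-q/4$.

Next add the inequalities $Q(fv)\le\gamma L(fv)$ for $f_j=\cos(\pi j/n)$ and $f_j=\sin(\pi j/n)$. With $z=n(2-2\cos(\pi/n))\le\pi^2/n<4$, this gives
$$\gamma z\ge q+z(1-q/4). \tag{9}$$

Suppose $q<4$. Then every $b_j>0$, so the angle $\alpha_j$ between $a_j$ and $a_{j+1}$ is acute, and
$$c_j\|a_j-a_{j+1}\|^2\ge2b_j(\sec\alpha_j-1)\ge b_j\alpha_j^2 .$$
Since $a_{j+n}=-a_j$, the angles sum to at least $\pi$. Thus $q\ge(1-q/4)\pi^2/n\ge(1-q/4)z$, that is, $q\ge z/(1+z/4)$. This last bound also holds if $q\ge4$. Substituting it in (9),
$$\gamma\ge1+\frac{1-z/4}{1+z/4}=\frac2{1+z/4}\ge\frac{2}{1+\pi^2/(4n)}.\qquad\square$$

## C PROOF OF THEOREM 3

In this appendix $N=r+2$. Constants in $\lesssim$, $O(\cdot)$ and $C$ depend only on $r$.

### C.1 A matrix-valued length scale

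**Lemma 3.** *There are injective maps $X_i:\mathcal E_i\to\mathbb R^{nr}$ such that, with $\rho_i=|X_i|$ and $x_{ij}=\|X_i-X_j\|$,*
$$\sum_{(i,j)}w_{ij}x_{ij}^2\|\rho_i^{-1}V_i\|^2\le(2r+1)L(V)\qquad\text{for all }V. \tag{10}$$

*Proof.* Factor any $R\succ0$ as $R_{ij}=X_i^*X_j$, and let $\Phi(R)$ be the left side of (10). It depends only on $R$, and continuously. We have $\sum_{ij}w_{ij}x_{ij}^2=\langle L,R\rangle$ and $\operatorname{tr}(\rho_i^{-2}R_{ii})=r$. Hence $\langle\Phi(R),R\rangle=2r\langle L,R\rangle$. Apply Lemma 2 with $\epsilon I\preceq L$. □

Let $0<s_1(i)\le\dots\le s_r(i)$ be the eigenvalues of $\rho_i$, with orthonormal eigenvectors $v_a(i)$. By Weyl's inequality for singular values and (AY),
$$|s_a(i)-s_a(j)|\le x_{ij},\qquad\|\rho_i-\rho_j\|\le\sqrt2\,x_{ij}. \tag{11}$$

**The reference.** Let $A$ minimize
$$\sum_{ij}w_{ij}\|A_i\rho_i-A_j\rho_j\|^2 \tag{12}$$
over isometric references of width $r+2$. We show that it satisfies (5).

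Put $\lambda_a(i,j)=\|(A_i-A_j)v_a(i)\|^2\le4$. For a function $\theta\ge0$ on the vertices, define
$$\mathcal I_a(\theta)=\sum_{(i,j)}w_{ij}\theta_i^2\lambda_a(i,j),\qquad\mathcal D_a(\theta)=\sum_{ij}w_{ij}\Big[(\theta_i-\theta_j)^2+\frac{x_{ij}^2\theta_i^2}{s_a(i)^2}+\frac{x_{ij}^2\theta_j^2}{s_a(j)^2}\Big].$$
Note that $\mathcal D_b\le\mathcal D_a$ for $b\ge a$. The main task is to prove $\mathcal I_a\lesssim\mathcal D_a$.

### C.2 Where the two extra channels are used

**Lemma 4.** *Let $k\le r$. Let $B$ and $G$ be $(k+2)\times k$ matrices, with $B$ isometric and $G$ standard Gaussian. For $\eta\in[0,1]$, the least singular value $m$ of $(1-\eta)B+\eta G$ satisfies $\mathbb E\,m^{-5/2}\lesssim1$, uniformly in $\eta$.*

*Proof.* We may assume $\eta>0$. If $m\le t$, some column lies within $\sqrt k\,t$ of the span of the others. Given the other columns, that column has a Gaussian component with covariance $\eta^2I_3$ in a three-dimensional space orthogonal to them. So $\Pr(m\le t)\lesssim(t/\eta)^3$, which settles the case $\eta\ge1/2$.

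If $\eta<1/2$ and $t\le1/4$, then $m\le t$ also forces $\|G\|\ge1/(4\eta)$. This event has probability $\lesssim\eta^{33}$. The geometric mean of the two bounds, with weights $11/12$ and $1/12$, gives $\Pr(m\le t)\lesssim t^{11/4}$. Since $11/4>5/2$, the claim follows. □

### C.3 Replacing the $k$ shortest directions

Let $\Omega_k=\{i:s_{k+1}(i)\ge2s_k(i)\}$ for $k<r$, and let $\Omega_r$ be the set of all vertices.

**Lemma 5.** *If $\theta\ge0$ vanishes outside $\Omega_k$, then*
$$\sum_{(i,j)}w_{ij}\theta_i^2\sum_{a\le k}\frac{s_a(i)^2}{s_k(i)^2}\lambda_a(i,j)\ \lesssim\ \mathcal D_k(\theta)+\sum_{b>k}\mathcal I_b(\theta).$$

*Proof.* Write $\sigma_i=s_k(i)$. Let $\Pi_i$ be the projection onto the span of $v_1(i),\dots,v_k(i)$, and put $F_i=A_i(I-\Pi_i)$. A *competitor* is an isometric reference $A'$ of width $r+2$ with $A'_i(I-\Pi_i)=F_i$ for all $i$.

On a given edge, write $x=x_{ij}$, let $d$ be the bracket in $\mathcal D_k(\theta)$, and set
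$$\Delta=\|A'_i\rho_i-A'_j\rho_j\|^2-\|A_i\rho_i-A_j\rho_j\|^2 .$$
Minimality in (12) says that $\sum_{ij}w_{ij}\Delta\ge0$ for every competitor.

Fix $\epsilon\in(0,1/2]$, to be chosen in Step 4. Constants do not depend on $\epsilon$ unless written $C_\epsilon$. Call an edge *tame* if
$$\theta_i,\theta_j>0,\qquad|\theta_i-\theta_j|\le\epsilon\min(\theta_i,\theta_j),\qquad x\le\epsilon\min(\sigma_i,\sigma_j).$$

**Step 1: crude bounds.** On an edge that is not tame,
$$\theta_i^2+\theta_j^2\le C_\epsilon d. \tag{13}$$
Indeed, if one of the first two conditions fails, then $\max(\theta_i,\theta_j)\le(1+1/\epsilon)|\theta_i-\theta_j|$. If the third fails, then $\max(\sigma_i,\sigma_j)\le(1+1/\epsilon)x$ by (11).

On every edge, and for every competitor,
$$|\Delta|\lesssim(\sigma_i+x)^2. \tag{14}$$
To see this, put $Y=A\rho$ and $Y'=A'\rho$. They have equal norms at each vertex, so
$$\Delta=-2\langle Y'_i-Y_i,Y'_j\rangle-2\langle Y_i,Y'_j-Y_j\rangle.$$
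Now $Y'_i-Y_i=(Y'_i-Y_i)\Pi_i$ has norm $\lesssim\sigma_i$, and $\|Y'_j\Pi_i\|=\|X_j\Pi_i\|\lesssim\sigma_i+x$. The second term is handled symmetrically, using $\sigma_j\le\sigma_i+x$.

**Step 2: the energy splits on a tame edge.** Both endpoints lie in $\Omega_k$. So for $a\le k<b$ we have $s_a(j)\le\frac32\sigma_i\le\frac34s_b(i)$. Also
$$(s_b(i)-s_a(j))\langle v_b(i),v_a(j)\rangle=\langle v_b(i),(\rho_i-\rho_j)v_a(j)\rangle .$$
With (11), this gives
$$\|\Pi_j(I-\Pi_i)\rho_i\|\lesssim x, \tag{15}$$
and likewise with $i$ and $j$ exchanged. We have the identities
$$\Pi_i-\Pi_j=(I-\Pi_j)\Pi_i-\Pi_j(I-\Pi_i),\qquad X_i\Pi_i-X_j\Pi_j=(X_i-X_j)\Pi_i+X_j(\Pi_i-\Pi_j).$$
By (15), both terms of the first identity have norm $\lesssim x/\sigma_i$. Both have norm $\lesssim x$ after multiplication by $X_j$ on the left. Using (AY) and $|X_i\Pi_i|=\rho_i\Pi_i$ for the last estimate, we get
$$\|\Pi_i-\Pi_j\|\lesssim x/\sigma_i,\qquad\|X_i\Pi_i-X_j\Pi_j\|\lesssim x,\qquad\|\rho_i\Pi_i-\rho_j\Pi_j\|\lesssim x. \tag{16}$$

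Set $z=x+\sigma_i\|F_i-F_j\|$. Since $F_i-F_j=(A_i-A_j)(I-\Pi_i)+A_j(\Pi_j-\Pi_i)$,
$$z^2\lesssim x^2+\sigma_i^2\sum_{b>k}\lambda_b(i,j). \tag{17}$$

Define $f(A')=\|A'_i\rho_i\Pi_i-A'_j\rho_j\Pi_j\|$ and $f=f(A)$. At each vertex $A'\rho=F\rho+A'\rho\Pi$, and the two summands have orthogonal ranges. Hence
$$\|A'_i\rho_i-A'_j\rho_j\|^2=\|F_i\rho_i-F_j\rho_j\|^2+f(A')^2-2\langle F_i\rho_i,A'_j\rho_j\Pi_j\rangle-2\langle F_j\rho_j,A'_i\rho_i\Pi_i\rangle .$$
Because $F_j^*A'_j\Pi_j=0$, the first inner product equals
$$\operatorname{tr}\big[(F_i-F_j)^*A'_j\cdot\rho_j\Pi_j\cdot\Pi_j(I-\Pi_i)\rho_i\big].$$
By (15) it is $O(\|F_i-F_j\|\sigma_ix)=O(z^2)$, and so is the second. Applying this to $A'$ and to $A$,
$$\Delta=f(A')^2-f^2+O(z^2). \tag{18}$$

**Step 3: a random competitor.** Let $\eta$ be a function from the vertices to $[0,1]$. Let $G:\mathbb R^{nr}\to\mathbb R^{r+2}$ be one standard Gaussian matrix, shared by all vertices. The projection $T_i=I-F_iF_i^*$ has rank $k+2$. Define
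$$Z_i=(1-\eta_i)A_i\rho_i\Pi_i+\eta_iT_iGX_i\Pi_i=M_i\rho_i\Pi_i,$$
where $M_i=(1-\eta_i)A_i+\eta_iT_iGX_i\rho_i^{-1}$ is viewed as a map $\operatorname{ran}\Pi_i\to\operatorname{ran}T_i$. Since $X_i\rho_i^{-1}$ is an isometry, Lemma 4 applies to the least singular value $m_i$ of $M_i$.

Let $A'_i$ equal $A_i$ on $\ker\Pi_i$ and the polar factor of $Z_i$ on $\operatorname{ran}\Pi_i$. Almost surely $A'$ is a competitor and $Z_i=A'_i|Z_i|$. Moreover $A'_i=A_i$ wherever $\eta_i=0$.

Consider a tame edge. We have
$$(A'_i-A'_j)|Z_i|=Z_i-Z_j+A'_j(|Z_j|-|Z_i|),\qquad|Z_i|^2\succeq m_i^2(\rho_i\Pi_i)^2.$$
By (AY) and (16), it follows that
$$f(A')\lesssim m_i^{-1}\|Z_i-Z_j\|+x .$$
Expand the difference as
$$\begin{aligned}Z_i-Z_j={}&(1-\eta_i)(A_i\rho_i\Pi_i-A_j\rho_j\Pi_j)+(\eta_i-\eta_j)(T_iGX_i\Pi_i-A_j\rho_j\Pi_j)\\&+\eta_j(T_i-T_j)GX_i\Pi_i+\eta_jT_jG(X_i\Pi_i-X_j\Pi_j).\end{aligned}$$
We have $\|T_i-T_j\|\le2\|F_i-F_j\|$, and $(\mathbb E\|GB\|^{10})^{1/10}\lesssim\|B\|$ for any fixed $B$. With (16), these give
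$$(\mathbb E\|Z_i-Z_j\|^{10})^{1/10}\lesssim(1-\eta_i)f+\sigma_i|\eta_i-\eta_j|+z.$$
Now apply Hölder's inequality with exponents $5/4$ and $5$, then Lemma 4, then (18):
$$\mathbb E\Delta\le-f^2+C\big[(1-\eta_i)^2f^2+\sigma_i^2(\eta_i-\eta_j)^2+z^2\big]. \tag{19}$$

**Step 4: integration over levels.** Put $\psi_i=\theta_i^2/\sigma_i^2$. For $t>0$ use the cutoff
$$\eta_i=\min\{1,(\psi_i-t)_+/(\epsilon t)\},$$
and write $\Delta(t)$ for the resulting change on an edge.

On an edge that is not tame, label the endpoints so that $\psi_i\ge\psi_j$. Then $\Delta(t)=0$ for $t\ge\psi_i$. By (13) and (14),
$$\int_0^\infty\mathbb E\Delta(t)\,dt\le C\psi_i(\sigma_i+x)^2\le C_\epsilon d .$$

On a tame edge, $\psi_j/\psi_i$ lies between $(1+\epsilon)^{-4}$ and $(1+\epsilon)^4$. There are three ranges of $t$.

- For $t\le(1+\epsilon)^{-5}\psi_i$, both cutoffs equal $1$.
- For $t\ge(1+\epsilon)^4\psi_i$, both vanish and $\Delta(t)=0$.
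- The remaining interval has length $\lesssim\epsilon\psi_i$. On it, $|\eta_i-\eta_j|\le|\psi_i-\psi_j|/(\epsilon t)\le C_\epsilon(|\theta_i-\theta_j|/\theta_i+x/\sigma_i)$.

Integrating (19) and using (17),
$$\int_0^\infty\mathbb E\Delta(t)\,dt\le-\big[(1+\epsilon)^{-5}-C\epsilon\big]\psi_if^2+C_\epsilon d+C\theta_i^2\sum_{b>k}\lambda_b(i,j).$$
Choose $\epsilon=\epsilon(r)$ so that the bracket is at least $1/2$. Sum over all edges and use $\sum_{ij}w_{ij}\Delta(t)\ge0$. This gives
$$\sum_{ij\text{ tame}}w_{ij}(\psi_i+\psi_j)f^2\lesssim\mathcal D_k(\theta)+\sum_{b>k}\mathcal I_b(\theta). \tag{20}$$

Finally, let $a\le k$. On a tame edge, (16) gives
$$s_a(i)\lambda_a(i,j)^{1/2}\le\|(A_i-A_j)\rho_i\Pi_i\|\le f+Cx.$$
Hence $\theta_i^2(s_a(i)/\sigma_i)^2\lambda_a(i,j)\lesssim\psi_if^2+d$. On any other edge the same quantity is at most $4\theta_i^2\lesssim d$, by (13). Summing and applying (20) proves the lemma. □

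### C.4 Completion of the proof

**Removing the gap condition.** We claim that, for every $a$ and every $\varphi\ge0$,
$$\mathcal I_a(\varphi)\lesssim\mathcal D_a(\varphi). \tag{21}$$
Let $\chi_r=1$, and for $k<r$ let $\chi_k=\min\{1,(2-4s_k/s_{k+1})_+\}$. Then $\chi_k$ vanishes outside $\Omega_k$ and equals $1$ where $s_{k+1}\ge4s_k$. By (11), $|\chi_k(i)-\chi_k(j)|\le8x_{ij}/s_k(i)$. Therefore $\mathcal D_k(\varphi\chi_k)\lesssim\mathcal D_k(\varphi)$.

At each vertex, the first $k\ge a$ with $\chi_k=1$ satisfies $s_k\le4^rs_a$. Apply Lemma 5 to $\theta=\varphi\chi_k$ and sum over $k\ge a$. We obtain
$$\mathcal I_a(\varphi)\lesssim\mathcal D_a(\varphi)+\sum_{b>a}\mathcal I_b(\varphi).$$
Downward induction from $a=r$ proves (21).

**From functions to fields.** Given a field $V$, define
$$\varphi^a_i=\min_{g\in\mathbb R^{nr}}\big\{\|V_i-X_i^*g\|+s_a(i)\|g\|\big\}.$$
Since $\|X_iv_a(i)\|=s_a(i)$, we have $\varphi_i^a\ge|\langle V_i,v_a(i)\rangle|$. The choice $g=X_i\rho_i^{-2}V_i$ shows that $\varphi_i^a\le s_a(i)\|\rho_i^{-1}V_i\|$.

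In particular, a minimizer at $i$ has $\|g\|\le\|\rho_i^{-1}V_i\|$. Using it as a candidate at a neighbour $j$ gives
$$\varphi_j^a\le\varphi_i^a+\|V_i-V_j\|+2x_{ij}\|\rho_i^{-1}V_i\|,$$
and the same holds with $i$ and $j$ exchanged. These bounds and (10) give $\mathcal D_a(\varphi^a)\lesssim L(V)$. Expanding $V_i$ in the basis $v_a(i)$ and using (21),
$$\sum_{(i,j)}w_{ij}\|(A_i-A_j)V_i\|^2\le r\sum_a\mathcal I_a(\varphi^a)\lesssim L(V).$$
This is (5).

**The penalty.** Appendix B.2 showed that $Q_A\succeq L$. For the other direction, note that $\delta_{j\leftarrow i}=A_j^*(A_i-A_j)$ and
$$\|A_iV_i-A_jV_j\|^2\le2\|V_i-V_j\|^2+\|(A_i-A_j)V_i\|^2+\|(A_i-A_j)V_j\|^2 .$$
With (2) and (5), these give $Q_A\preceq3(1+C_r)L$. Lemma 1 then bounds the price. □

## D PROOFS OF THEOREM 4 AND COROLLARY 2

For an isometric reference $U$ of any width, let $\mathcal S(U)=\sum_{ij}w_{ij}\|U_i-U_j\|^2$.

**Lemma 6.** *Suppose a reference penalty of width $N\ge r$ satisfies $L\preceq Q\preceq\gamma L$. Then some isometric reference $B$ of width $N$ has $\mathcal S(B)\le2\gamma\,\mathcal S(U)$ for every isometric $U$ of any width.*

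*Proof.* Write $A_i=B_i|A_i|$ with $B_i$ isometric. Let $e_\ell$ run over the coordinate vectors of the target of $U$, and let $U^*e_\ell$ be the field $i\mapsto U_i^*e_\ell$. Then $\sum_\ell L(U^*e_\ell)=\mathcal S(U)$, and
$$\sum_\ell Q(U^*e_\ell)=\sum_{ij}c_{ij}\|A_iU_i^*-A_jU_j^*\|^2+\sum_i\operatorname{tr}W_i .$$
The same formulas hold for $B$. Since $A_iB_i^*=(A_iA_i^*)^{1/2}=|U_iA_i^*|$, (AY) gives
$$\mathcal S(B)\le\sum_\ell Q(B^*e_\ell)\le2\sum_\ell Q(U^*e_\ell)\le2\gamma\,\mathcal S(U).\qquad\square$$

*Proof of Theorem 4.* Constants now depend on $\mathcal M$, $\mathcal E$, the connection and $N$, but not on $h$.

The bundle has a smooth isometric embedding $U$ in some trivial bundle. On each of the $O(h^{-2})$ edges, $\|U_i-U_j\|=O(h)$. So $\mathcal S(U)\lesssim1$. By Lemma 6, it suffices to show that $\mathcal S(B)\gtrsim\log(1/h)$ for every isometric $B$ of width $N$.

*Interpolation.* Let $b_i\in\mathcal M$ be the vertices, and put $g_{ij}=\|B_i-B_j\|$. For $y\in\mathcal M$, let $g(y)$ be the sum of $g_{ij}$ over edges with both endpoints within $2h$ of $y$. Take a partition of unity $\eta_i$ supported in the balls of radius $2h$ about the $b_i$, with $\|d\eta_i\|\lesssim1/h$. Set
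$$\tilde B(y)=\sum_i\eta_i(y)B_iP_{b_i\leftarrow y}.$$
Triangles of diameter $O(h)$ have holonomy $I+O(h^2)$. So the boundedly many isometries being averaged at $y$ differ by $O(g(y)+h^2)$. The covariant derivative of $y\mapsto P_{b\leftarrow y}$ is $O(d(b,y))$. It follows that $\tilde B(y)$ is within $O(g(y)+h^2)$ of an isometry, and that $\|\nabla\tilde B(y)\|\lesssim g(y)/h+h$.

*Averaging.* Let $h\le t\le t_0$, where $t_0$ is a small constant. For $x\in\mathcal M$, let $\bar B(x)$ be the mean of
$$y\mapsto\tilde B(y)P_{y\leftarrow x}\in\operatorname{Hom}(\mathcal E_x,\mathbb R^N)$$
over the ball of radius $t$ about $x$. This function of $y$ has derivative $O(g(y)/h+t)$.

Let $\Sigma(x,t)$ be the sum of $g_{ij}$ over edges with both endpoints within $3t$ of $x$. The mean of $g$ over the ball is $\lesssim(h/t)^2\Sigma(x,t)$. By the $L^1$ Poincaré inequality, $\bar B(x)$ lies within
$$O\big((h/t)\,\Sigma(x,t)+t^2\big)$$
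of an isometry.

*The obstruction.* The map $\bar B$ is continuous, so by hypothesis some $\bar B(x)$ is not injective. Its distance from every isometry is at least $1$. For $t_0$ small, this forces $\Sigma(x,t)\gtrsim t/h$.

That sum has $O(t^2/h^2)$ terms, and $t\in[h,t_0]$ was arbitrary. So the mean $\bar g_m$ of the $m$ largest values of $g_{ij}$ satisfies $\bar g_m\gtrsim m^{-1/2}$ for all $C\le m\le ch^{-2}$. Hardy's inequality for sequences now gives
$$\mathcal S(B)=\sum_{ij}g_{ij}^2\ge\frac14\sum_m\bar g_m^2\gtrsim\log(1/h).\qquad\square$$

*Proof of Corollary 2.* Adding zero channels shows that $p_N$ is nonincreasing in $N$. Theorem 3 therefore gives boundedness for $N\ge r+2$, and it remains to treat $N=r+1$.

On $\mathcal M=\mathbb{RP}^2\#\mathbb T^2$, choose nonzero classes $a,b\in H^1(\mathcal M;\mathbb Z/2)$ coming from the first and second summands. Then $a^2\ne0$ and $ab=b^2=0$. Let $\Lambda_a$ and $\Lambda_b$ be the corresponding flat real line bundles, and take
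$$\mathcal E=\Lambda_a\oplus\Lambda_b^{\oplus(r-1)}.$$
The inverse of its total Stiefel–Whitney class is $(1+a+a^2)(1+b)^{r-1}$, whose degree-two part is $a^2\ne0$. An embedding in $\mathbb R^{r+1}$ would have a line bundle as its complement, which would force that part to vanish. So Theorem 4 applies with $N=r+1$.

For small $h$, every loop in $\mathcal M$ is homotopic to a cycle of the mesh. Each summand then has holonomy $-1$ around some cycle, so $L\succ0$. After rescaling $Q$, Theorem 4 and Lemma 1 give $p_{r+1}\gtrsim\log(1/h)$.

For plane bundles, apply the same argument to $\Lambda_a\otimes\mathbb C=\Lambda_a\oplus\Lambda_a$, whose inverse class is $1+a^2$. □
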